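# Region Identification in Generalized Spatially Varying Coefficient Models: The Trade-off Between False and Missed Area

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the problem, posed by Kim and Wang (2020), of identifying the region where a coefficient of a generalized spatially varying coefficient model is positive. The falsely reported part of the region must have mass at most $a$ with probability $1-\alpha$. Suppose that the response is non-binary with a known quadratic variance function, that covariates and coefficients are bounded, and that a bound on local collinearity is known. We give a rule that meets the requirement, with excess error probability $O\{1/(a\sqrt n)\}$, uniformly over all measurable coefficient surfaces. No smoothness enters this guarantee. If the true surfaces can be estimated uniformly at rate $o(n^{-1/4})$ and the zero contour is regular, then for $n^{-1/2}\ll a\ll n^{-1/5}$ the rule misses, with prescribed probability, a mass asymptotic to an explicit multiple of $(na^2)^{-1/3}$. No valid rule has a better rate, and the constant is sharp in the limit where the conditional covariate law is known. The best total error has order $n^{-1/5}$. For binary responses or unspecified variances, with unknown covariate law, consistent identification without smoothness is impossible. There, under a known Hölder bound of exponent $\gamma<1$ and for smooth truths with a regular contour, the best total error has order $n^{-2\gamma/(5\gamma+2)}$.

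**KEYWORDS:** Excursion set; False discovery; Honest inference; Overdispersion; Triangulation

## 1. Introduction

A fitted spatially varying coefficient model is usually read as a collection of maps, and the first question asked of each map is where the effect is present. In this article, we study how accurately this can be answered when the answer must carry an error guarantee.

Let $(Y_i,\mathbf X_i,\mathbf S_i)$, $i=1,\dots,n$, be independent copies of $(Y,\mathbf X,\mathbf S)\sim P$. Here $\mathbf S$ is a location in a bounded domain $\Omega\subset\mathbb R^2$ and $\mathbf X=(X_0,\dots,X_p)^\top$ with $X_0\equiv1$. In the generalized spatially varying coefficient model (GSVCM),

$$
\mathrm E(Y\mid \mathbf X=\boldsymbol x,\mathbf S=\boldsymbol s)=\mu\{\boldsymbol x^\top\boldsymbol\beta(\boldsymbol s)\},\tag{1}
$$

where $\mu$ is a known inverse link. Fix an index $k$. The target is the set $\{\beta_k>0\}$; negative effects are treated symmetrically.

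A reported region is a function $r:\Omega\to[0,1]$. Indicators are ordinary regions, and intermediate values are inclusion probabilities. Measuring area by the law of $\mathbf S$, define the *false mass* and the *missed mass*

$$
F_P(r)=\mathrm E\big[r(\mathbf S);\,\beta_k(\mathbf S)\le0\big],\qquad M_P(r)=\mathrm E\big[1-r(\mathbf S);\,\beta_k(\mathbf S)>0\big].
$$

A rule $\widehat r$ is *valid* over a class $\mathcal P$, at tolerance $a=a_n$, if

$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}P\{F_P(\widehat r)>a\}\le\alpha.\tag{2}
$$

The present work is motivated by Kim and Wang (2020), who estimated $\boldsymbol\beta$ by penalized splines over triangulations, derived an $L_2$ rate, and mapped covariate effects on road crashes in Florida. They left open the construction of an efficient and automatic criterion for finding the regions where a coefficient is significant. The difficulty is that each site supplies one response and has $p+1$ unknown coefficients. Evidence must therefore be pooled across sites, and pooling is normally justified by a smoothness assumption that cannot be checked.

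Several lines of work address related problems. Significance maps for varying coefficients have been built from confidence bands (Nobles, Serban, and Swann 2014) and from replicated images (Zhu, Fan, and Kong 2014). Confidence regions for excursion sets rely on smoothness, a prior, or replicated fields (Mammen and Polonik 2013; Bolin and Lindgren 2015; Sommerfeld, Sain, and Schwartzman 2018). The closest formulation is that of Reeve, Cannings, and Samworth (2023), who obtain minimax rates for selecting a subset of a regression superlevel set with $a=0$. Their guarantee needs Hölder smoothness that is known, or estimable under self-similarity. False discovery methods (Perone Pacifico et al. 2004; Goeman and Solari 2011) tolerate some false area but start from valid local tests. Multiscale tests (Dümbgen and Spokoiny 2001) need no smoothness, but show only that an effect occurs somewhere in a window.

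Two further results are close in technique. Confidence balls of radius $n^{-1/4}$ exist without smoothness (Li 1989; see also Robins and van der Vaart 2006). Combined with Markov's inequality, such a ball gives a total error $F+M$ of order $n^{-1/6}$ at a regular contour. Also, Brennan, Vinayak, and Jamieson (2020) showed that certifying a share of weak nonnull Gaussian means takes a sample size growing as the inverse fourth power of the effect. The same fourth power appears below.

This article makes three contributions. First, for non-binary responses with a known quadratic variance function, we construct a rule that is valid over all bounded measurable coefficient surfaces, on any domain, given a bound on local collinearity. Second, we determine what this guarantee costs at a given smooth truth. At a regular contour, and in the limit where the conditional covariate law is known, the smallest mass $m$ that can be missed with probability $1-\alpha'$ obeys

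$$
n\,a^2m^3\sim\frac{512}{1875}\,(z_\alpha+z_{\alpha'})^2A_*^4,\qquad n^{-1/2}\ll a\ll n^{-1/5}.\tag{3}
$$

Here $z_\alpha$ is the upper normal quantile and $A_*$ is an explicit integral along the contour. The lower bound holds at each such truth, not only in a worst case. Third, for binary responses and unspecified variances, we show that some smoothness is necessary and find the optimal order of the trade-off under a Hölder bound.

Section 2 presents the rule and its asymptotic properties, and Section 3 discusses implementation. Section 4 treats binary responses and unspecified variances. Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

A separate first-stage sample of size $o(n)$ provides a pilot estimate $\widetilde{\boldsymbol\beta}$ with values in $\mathcal B=[-B,B]^{p+1}$. Our lower bounds apply to rules that use both samples in any way. Fix $\alpha,\alpha'\in(0,1/2)$ and put $z=z_\alpha+z_{\alpha'}$. Throughout, $c$ and $C$ denote generic positive constants.

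### 2.1. Bounding the False Mass by Overdispersion

Suppose that a response with mean $\nu$ has variance $V(\nu)=v_0+v_1\nu+v_2\nu^2$, with $v_2>-1$. Write $\rho(\eta)=\mu'(\eta)^2/V\{\mu(\eta)\}$ and

$$
D(y,\nu)=\frac{(y-\nu)^2-V(y)/(1+v_2)}{V(\nu)}.
$$

If $Y$ has mean $\nu'$, then $\mathrm EV(Y)=(1+v_2)V(\nu')$, so

$$
\mathrm ED(Y,\nu)=(\nu'-\nu)^2/V(\nu).\tag{4}
$$

Up to scaling, $D$ is the second orthogonal polynomial of Morris (1982), and it is a score for neglected heterogeneity (Chesher 1984). A site with $\beta_k\le0<\widetilde\beta_k$ contributes overdispersion around the pilot fit. By (4), no other site can cancel that contribution.

To convert overdispersion into false mass, take a bounded weight $\omega(\boldsymbol s,\boldsymbol x,\boldsymbol b)\ge0$ and a constant $c_0>0$ such that, for all $\boldsymbol s\in\Omega$, $\boldsymbol b\in\mathcal B$ and $\boldsymbol u\in\mathbb R^{p+1}$,

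$$
\mathrm E\big\{\omega(\boldsymbol s,\mathbf X,\boldsymbol b)\,\rho(\mathbf X^\top\boldsymbol b)\,(\mathbf X^\top\boldsymbol u)^2\mid\mathbf S=\boldsymbol s\big\}\ge\max(u_k^2,\ c_0|\boldsymbol u|^2).\tag{5}
$$

A constant weight works whenever a positive lower bound on the eigenvalues of $\mathrm E(\mathbf X\mathbf X^\top\mid\mathbf S)$ is known. Let $K=c_0^{-1/2}C_X\max|\mu''|/\min\mu'$, where $|\mathbf X|\le C_X$ and the extrema are over the range of the linear predictor. For a region $r$ supported where $\widetilde\beta_k>n^{-1/4}$, define

$$
Z_i=r(\mathbf S_i)\Big\{K+\frac1{\widetilde\beta_k(\mathbf S_i)}\Big\}^2\,\omega\{\mathbf S_i,\mathbf X_i,\widetilde{\boldsymbol\beta}(\mathbf S_i)\}\,D\big[Y_i,\mu\{\mathbf X_i^\top\widetilde{\boldsymbol\beta}(\mathbf S_i)\}\big].\tag{6}
$$

Lemma 1 in the Appendix shows that $\mathrm EZ_i\ge F_P(r)$, however poor the pilot is.

### 2.2. The Region Identification Rule

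Define an information function and a standardized coefficient by

$$
I(\boldsymbol s)=\frac{1+v_2}{2\,\mathrm E[\omega\{\boldsymbol s,\mathbf X,\boldsymbol\beta(\boldsymbol s)\}^2\mid\mathbf S=\boldsymbol s]},\qquad\theta(\boldsymbol s)=\beta_k(\boldsymbol s)\,I(\boldsymbol s)^{1/4}.\tag{7}
$$

For an accurate pilot, $\mathrm{var}(Z_i)$ is close to $\mathrm E(r^2\theta^{-4})$. The largest region with a given value of this quantity has $r\propto\theta^4$, capped at one. We therefore consider the *soft edge* $\phi(u)=\min(u^4,1)$. We also consider the *hard edge* $\phi(u)=1\{u>1\}$, which gives an ordinary region.

Let the first stage also provide an estimate $\widetilde f$ of the density $f$ of $\mathbf S$, and an estimate $\widetilde I$ of $I$ that is bounded away from zero and infinity. Put $\widetilde\theta=\widetilde\beta_k\widetilde I^{1/4}$.

> **Algorithm 1.**
>
> **Step 1.** For $t>0$, let $r_t=\phi(\widetilde\theta/t)\,1\{\widetilde\beta_k>n^{-1/4}\}$ and $\widetilde W(t)=\int r_t^2\,\widetilde\theta^{-4}\widetilde f\,d\boldsymbol s$.
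>
> **Step 2.** Let $\widehat t=\inf\{t\ge n^{-1/4}:z^2\widetilde W(t)\le na^2\}$.
>
> **Step 3.** Compute (6) with $r=r_{\widehat t}$, together with the sample mean $\bar Z$ and standard deviation $\widehat\sigma$.
>
> **Step 4.** Report $\widehat r=r_{\widehat t}$ if $\bar Z+z_\alpha\max(\widehat\sigma/\sqrt n,\ a/z)\le a$. Otherwise report $\widehat r=0$.

### 2.3. Asymptotic Results

Validity uses only the following assumptions.

**(A1)** Model (1) holds with $|\mathbf X|\le C_X$ and a measurable $\boldsymbol\beta:\Omega\to\mathcal B$. On a compact interval $\mathcal I$ containing all $\boldsymbol x^\top\boldsymbol b$ with $|\boldsymbol x|\le C_X$ and $\boldsymbol b\in\mathcal B$, the function $\mu$ is three times continuously differentiable and $\mu'>0$.

**(A2)** Given $(\mathbf X,\mathbf S)$, the response follows a known natural exponential family with quadratic variance function and $v_2>-1$. The set $\mu(\mathcal I)$ lies in the interior of its mean space.

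**(A3)** The weight $\omega$ is measurable, nonnegative and bounded, and (5) holds.

Assumption (A2) covers Poisson responses, Gaussian, gamma and negative binomial responses with known dispersion, and binomial responses with at least two trials. Assumption (A3) is a quantitative form of the noncollinearity condition of Kim and Wang (2020). Without some such condition $\beta_k$ is not identified. Let $\mathcal P(\omega)$ be the class of all laws satisfying (A1)–(A3). It places no restriction on the law of $\mathbf S$ or on the smoothness of $\boldsymbol\beta$.

**Theorem 1.** *There is a constant $C$, depending only on $\alpha$, $\alpha'$ and the quantities fixed in (A1)–(A3), such that for all $n\ge2$, all $a\in(0,1)$, either edge and every value of the pilot, Algorithm 1 satisfies*

$$
\sup_{P\in\mathcal P(\omega)}P\{F_P(\widehat r)>a\}\le\alpha+\frac{C}{a\sqrt n}.
$$

Power is evaluated at a fixed law $P^0$ with coefficients $\boldsymbol\beta^0$, and we write $M=M_{P^0}$.

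**(A4)** Under $P^0$, $\mathbf S$ has a density $f$, the values of $\boldsymbol\beta^0$ lie in a compact subset of the interior of $\mathcal B$, and the eigenvalues of $\mathrm E(\mathbf X\mathbf X^\top\mid\mathbf S)$ are bounded away from zero.

**(A5)** For some $A>0$ and $\kappa\in(0,4)$, $P^0\{0<\theta(\mathbf S)\le t\}\sim At^\kappa$ as $t\downarrow0$.

**(A6)** The pilot satisfies $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^0\|_\infty=o_P(n^{-1/4})$ and $\|\widetilde I/I-1\|_\infty+\|\widetilde f/f-1\|_\infty=o_P(1)$. The maps $\boldsymbol b\mapsto\mathrm E\{\omega(\boldsymbol s,\mathbf X,\boldsymbol b)^2\mid\mathbf S=\boldsymbol s\}$, $\boldsymbol s\in\Omega$, are equicontinuous.

Assumption (A5) is a one-sided margin condition in the sense of Polonik (1995). It allows $\beta_k^0$ to vanish on whole subregions. Call the zero contour *regular* if it is a nonempty compact subset of the interior of $\Omega$, $\beta_k^0$ is continuously differentiable on the closure of $\Omega$ with nonzero gradient on the contour, and $f$ and $I$ are continuous and positive. In that case the coarea formula gives

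$$
\kappa=1,\qquad A=\int_{\{\beta_k^0=0\}}\frac{f}{|\nabla\beta_k^0|\,I^{1/4}}\,d\ell.\tag{8}
$$

Let $c_1=\kappa\int_0^\infty\phi(u)^2u^{\kappa-5}du$ and $c_2=\kappa\int_0^\infty\{1-\phi(u)\}u^{\kappa-1}du$. Then $(c_1,c_2)$ equals $\big(8\kappa/(16-\kappa^2),\,4/(4+\kappa)\big)$ for the soft edge and $\big(\kappa/(4-\kappa),\,1\big)$ for the hard edge. Define

$$
t_n=\Big(\frac{z^2Ac_1}{na^2}\Big)^{1/(4-\kappa)},\qquad m_n=Ac_2\,t_n^\kappa.\tag{9}
$$

**Theorem 2.** *Let $P^0$ satisfy (A1)–(A6), and suppose that $a\sqrt n\to\infty$ and $a=O(n^{-\kappa/(4+\kappa)})$. Then, for every $\delta>0$, Algorithm 1 satisfies*

$$
P^0\big\{|M(\widehat r)/m_n-1|\le\delta\big\}\to1-\alpha'.
$$

We next compare Algorithm 1 with all valid rules. With expectations under $P^0$, let

$$
\Lambda(\boldsymbol s,\boldsymbol b)=\min_{\mathbf G\succeq0,\ G_{kk}=1}\mathrm E\big[\{\rho(\mathbf X^\top\boldsymbol b)\,\mathbf X^\top\mathbf G\mathbf X\}^2\mid\mathbf S=\boldsymbol s\big],\qquad I_*(\boldsymbol s)=\frac{1+v_2}2\,\Lambda\{\boldsymbol s,\boldsymbol\beta^0(\boldsymbol s)\}.\tag{10}
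$$

The minimizer is the covariance pattern of the coefficient fluctuations that are hardest to detect.

For $\epsilon\in(0,1)$, let $\mathcal P_\epsilon$ consist of the laws that satisfy (A1) and (A2), have the same law of $\mathbf S$ as $P^0$, and have conditional laws of $\mathbf X$ given $\mathbf S$ with densities in $[1-\epsilon,1+\epsilon]$ relative to those under $P^0$.

**Theorem 3.** *Let $P^0$ satisfy (A1), (A2) and (A4), and let (A5) hold for $\theta_*=\beta_k^0I_*^{1/4}$ with constant $A_*$. Let $m_n^*$ be given by (9) with the soft edge and $A=A_*$. Suppose that $a\sqrt n\to\infty$ and $a=o(n^{-\kappa/(4+\kappa)})$, and fix $\epsilon,\delta\in(0,1)$.*

*(i) Every rule, possibly randomized, that is valid over $\mathcal P_\epsilon$ satisfies*

$$
\limsup_{n\to\infty}P^0\{M(\widehat r)\le(1-\delta)m_n^*\}<1-\alpha'.
$$

*(ii) Algorithm 1 with the soft edge and the weight (11) below is valid over $\mathcal P_\epsilon$. If the pilot satisfies (A6), the conclusion of Theorem 2 holds with*

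$$
m_n=\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^{2\kappa/(4-\kappa)}m_n^*.
$$

Thus $m_n^*$ is the exact optimum as $\epsilon\downarrow0$, and for $\kappa=1$ this is (3). The hard edge replaces $512/1875$ by $1/3$, so it misses only $(625/512)^{1/3}\approx1.07$ times the optimal mass.

**Corollary 1.** *Let $P^0$ be as in Theorem 3. Let $\widehat r$ be valid over $\mathcal P_\epsilon$ at tolerance $a_n\ge0$, and suppose that $\liminf P^0\{M(\widehat r)\le m_n'\}\ge1-\alpha'$. Then $a_n+m_n'$ is not $o(n^{-\kappa/(4+\kappa)})$. If $a_n=O(n^{-1/2})$, then $m_n'$ does not tend to zero.*

Under the conditions of Theorem 2, the order $n^{-\kappa/(4+\kappa)}$ is attained by taking $a=n^{-\kappa/(4+\kappa)}$.

## 3. Implementation

### 3.1. Weight Selection

If the eigenvalues of $\mathrm E(\mathbf X\mathbf X^\top\mid\mathbf S)$ are known to be at least $\lambda_0$, take $\omega\equiv1/(\lambda_0\min\rho)$ and $c_0=1$. Then $I$ is a known constant, and nothing else about the covariate law is needed. By Theorem 2, this choice already has the optimal rate.

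For the optimal constant, let $\mathbf G_*$ be a minimizer in (10) and put $\omega_*=\rho(\boldsymbol x^\top\boldsymbol b)\,\boldsymbol x^\top\mathbf G_*\boldsymbol x/\Lambda$. Use

$$
\omega=\frac{\omega_*+\lambda}{1-\epsilon},\quad\text{where }\lambda=\lambda(\boldsymbol s,\boldsymbol b)>0\text{ solves }\ \mathrm E\{(\omega_*+\lambda)^2\mid\mathbf S=\boldsymbol s\}=\frac{(1+\epsilon)^2}{\Lambda}.\tag{11}
$$

This requires a convex program over $(p+1)\times(p+1)$ matrices at each site.

### 3.2. Pilot and Triangulation Selection

Since Theorem 1 holds for every pilot, the triangulation and penalties may be chosen on the first-stage data by any method. They affect only power.

For example, take the estimator of Kim and Wang (2020) with degree 5, smoothness 1, mesh size $n^{-1/14}$, bounded penalties and $n/\log n$ observations. Under their assumptions, their Theorem 1 gives an $L_2$ error of order $n^{-3/7}\log n$. The inverse inequality for piecewise polynomials then gives a uniform error of order $n^{-5/14}\log n$. After truncation to $\mathcal B$, this is enough for (A6) and for Theorem 4 below.

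## 4. Binary Responses and Unspecified Variances

For Bernoulli responses $v_2=-1$, and the information in (10) vanishes. We now treat this case together with the case where only the mean is modeled.

Let $\Omega$ be the union of the triangles of a fixed triangulation $\triangle$. Let $\mathcal Q_0$ be the class of laws satisfying (A1) such that $\mathrm{var}(Y\mid\mathbf X,\mathbf S)\le C_1$, $C_1^{-1}\le f\le C_1$, and $\mathrm E(\mathbf X\mathbf X^\top\mid\mathbf S)$ has eigenvalues at least $C_1^{-1}$. For $\gamma\in(0,1)$, let $\mathcal Q_\gamma$ be the subclass in which $|\boldsymbol\beta(\boldsymbol s)-\boldsymbol\beta(\boldsymbol s')|\le L|\boldsymbol s-\boldsymbol s'|^\gamma$ within each triangle. The constants $C_1$, $L$ and $\gamma$ are known. Nothing is assumed across edges, so barriers and holes are allowed.

We replace squared residuals by products of residuals at nearby sites. Put $c_3=\min\mu'/C_1$, $C_3=C_X^2\max\mu'$ and $\epsilon_0=c_3/(6C_3)$. Given a threshold $t$, let $u_j=2^jt$ for those $j\ge0$ with $u_j<B$. Take the coarsest uniform refinement of $\triangle$ with mesh size at most $(\epsilon_0u_j/L)^{1/\gamma}$, and let $\mathcal T_j$ be the set of its open triangles that meet $\{u_j<\widetilde\beta_k\le2u_j\}$. With $\boldsymbol\xi_i=\mathbf X_i[Y_i-\mu\{\mathbf X_i^\top\widetilde{\boldsymbol\beta}(\mathbf S_i)\}]$, define

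$$
U(t)=\frac1{n(n-1)}\sum_j\sum_{T\in\mathcal T_j}w_T\sum_{i\ne i':\ \mathbf S_i,\mathbf S_{i'}\in T}\boldsymbol\xi_i^\top\boldsymbol\xi_{i'},\qquad w_T=\frac{4C_1}{c_3^2u_j^2\,\mathrm{area}(T)}.
$$

Let $\Sigma(t)=\sum_j|\mathcal T_j|u_j^{-4}$ and $\tau_n=(na)^{-2\gamma/(3\gamma+2)}$. Let $C_4$ be the constant in (A.6), which depends only on known quantities.

> **Algorithm 2.**
>
> **Step 1.** Find the smallest $t\in\{\tau_n,2\tau_n,4\tau_n,\dots\}$ such that $\widetilde{\boldsymbol\beta}$ oscillates by at most $2\epsilon_0u_j$ on every $T\in\mathcal T_j$, for every $j$, and
> $$4C_4\big\{(nat^2)^{-1}+(na)^{-2}\Sigma(t)\big\}\le\min(\alpha,\alpha').$$
>
> **Step 2.** Report $\{\widetilde\beta_k>t\}$ if $U(t)\le a/2$. Otherwise report the empty set.

**(A7)** Under $P^0$, the response follows a natural exponential family, possibly Bernoulli, with $\mu(\mathcal I)$ in the interior of its mean space. The conditions defining the class hold with strictly smaller $B$, $C_1$ and $L$. The function $\boldsymbol\beta^0$ is Lipschitz on each triangle, and $P^0(0<\beta_k^0\le t)\sim A_0t$ as $t\downarrow0$, for some $A_0>0$.

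**Theorem 4.** *Let $P^0$ satisfy (A7). In (i) and (ii), let $\gamma\in(0,1)$ and $a\gg n^{-(\gamma+2)/(4\gamma+4)}$.*

*(i) For every $n\ge2$, every pilot and every $P\in\mathcal Q_\gamma$, Algorithm 2 has $P\{F_P(\widehat r)>a\}\le\alpha$. If $a=O(n^{-2\gamma/(5\gamma+2)})$ and $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^0\|_\infty=o_P(n^{-5/16})$, then $\liminf P^0\{M(\widehat r)\le C\tau_n\}\ge1-\alpha'$ for some $C$.*

*(ii) If $a=o(n^{-2\gamma/(5\gamma+2)})$, there is $c>0$ such that every rule valid over $\mathcal Q_\gamma$ has $\limsup P^0\{M(\widehat r)\le c\tau_n\}<1-\alpha'$.*

*(iii) If $a\to0$, there is $c>0$ such that every rule valid over $\mathcal Q_0$ has $\limsup P^0\{M(\widehat r)\le c\}\le\alpha$.*

*If the response is binary under $P^0$, then (ii) and (iii) hold even when validity is required only for binary responses.*

As in Corollary 1, it follows that the best total error has order $n^{-2\gamma/(5\gamma+2)}$. Letting $a$ approach the lower end of its range in (ii) shows that a rule with $a=0$ cannot achieve a missed mass of $o(n^{-\gamma/(2\gamma+2)})$. A vanishing tolerance therefore gains a power of $n$ over familywise error control. For $\gamma=1/2$, the order improves from $n^{-1/6}$ to $n^{-2/9}$.

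## 5. Conclusion

For non-binary responses with a known quadratic variance function, a significance map can be certified without assuming that any coefficient is smooth. Equation (3) gives the price of doing so. For binary responses and unspecified variances some smoothness is needed, and Theorem 4 gives the order of the corresponding price.

The results have limits. Theorems 1–3 take the dispersion as known. Extra variance increases the left side of (4), so the bound on the false mass survives, but power can be lost. A negative binomial model with unknown size parameter is covered by Theorem 4(i). At the boundary $a\asymp n^{-\kappa/(4+\kappa)}$ and in Section 4 we have found rates but not constants. We have not studied dependent errors or finite sample performance.

## Appendix: Proofs

In the upper bounds we condition on the first-stage sample. When the pilot is assumed accurate, we restrict to an event of probability tending to one on which the $o_P$ bounds hold as deterministic $o$ bounds.

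### A.1. Preliminaries

Let $f_Y(y\mid\nu)$ be the response density with mean $\nu$. Direct differentiation gives

$$
\frac{\partial_\nu f_Y}{f_Y}=\frac{y-\nu}{V(\nu)},\qquad\frac{\partial_\nu^2f_Y}{f_Y}=\frac{(y-\nu)^2-V'(\nu)(y-\nu)-V(\nu)}{V(\nu)^2}=\frac{(1+v_2)D(y,\nu)}{V(\nu)}.\tag{A.1}
$$

Differentiate (4) once and twice in $\nu'$ at $\nu'=\nu$. This shows that, under mean $\nu$, the variable $D(Y,\nu)$ is uncorrelated with $Y$ and has variance $2/(1+v_2)$.

The difference $V(\widetilde\nu)D(y,\widetilde\nu)-V(\nu)D(y,\nu)$ is affine in $y$. Hence $\mathrm{var}_\nu D(Y,\widetilde\nu)\ge c$ for all $\nu,\widetilde\nu\in\mu(\mathcal I)$. Also, (5) with $\boldsymbol u=\boldsymbol e_k$ gives $\mathrm E(\omega\mid\mathbf S)\ge c$, so $I$ is bounded away from zero and infinity.

Write (6) as $Z=w(\mathbf S)R$, where $w=r(K+1/\widetilde\beta_k)^2$ and $R=\omega D$. Every moment of $Y$ is bounded over $\mu(\mathcal I)$, so uniformly over $\mathcal P(\omega)$,

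$$
0\le w\le C\sqrt n,\qquad\mathrm{var}(R\mid\mathbf S)\ge c,\qquad\mathrm E(R^4\mid\mathbf S)\le C.
$$

With $\sigma^2=\mathrm{var}(Z)\ge c\,\mathrm Ew^2$, it follows that

$$
\mathrm E|Z-\mathrm EZ|^3\le C\sqrt n\,\sigma^2,\qquad\mathrm E|Z-\mathrm EZ|^4\le Cn\sigma^2.\tag{A.2}
$$

**Lemma 1.** *For every $P\in\mathcal P(\omega)$, $\mathrm EZ\ge F_P(r)$.*

*Proof.* By (4), $\mathrm E(R\mid\mathbf S)\ge0$ everywhere. Fix $\boldsymbol s$ with $\beta_k\le0<\widetilde\beta_k$, and let $\boldsymbol u=\boldsymbol\beta-\widetilde{\boldsymbol\beta}$. Let $Q^2$ be the left side of (5) at $\boldsymbol b=\widetilde{\boldsymbol\beta}$. Then $Q\ge\widetilde\beta_k$ and $Q\ge c_0^{1/2}|\boldsymbol u|$.

For $\eta$ between $\boldsymbol x^\top\boldsymbol\beta$ and $\boldsymbol x^\top\widetilde{\boldsymbol\beta}$,

$$
\mu'(\boldsymbol x^\top\widetilde{\boldsymbol\beta})/\mu'(\eta)\le1+Kc_0^{1/2}|\boldsymbol u|\le1+KQ.
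$$

By (4) and the mean value theorem,

$$
\mathrm E(R\mid\mathbf S=\boldsymbol s)\ge\frac{Q^2}{(1+KQ)^2}=(K+1/Q)^{-2}\ge(K+1/\widetilde\beta_k)^{-2}.
$$

Multiply by $w$ and integrate. ∎

**Lemma 2.** *Under (A5), for either edge, as $t\downarrow0$,*

$$
\mathrm E\{\phi(\theta/t)^2\theta^{-4};\theta>0\}\sim Ac_1t^{\kappa-4},\qquad\mathrm E\{1-\phi(\theta/t);\theta>0\}\sim Ac_2t^\kappa.
$$

*Restricting the first expectation to $\theta\le Nt$, for fixed $N>1$, multiplies its asymptotic value by a number $\vartheta_N\in(0,1)$, and $\vartheta_N\to1$ as $N\to\infty$.*

*Proof.* The functions $u\mapsto t^{-\kappa}P^0(0<\theta\le tu)$ converge to $Au^\kappa$ and are bounded by $Cu^\kappa$. Let $\psi(u)$ be any of $\phi(u)^2u^{-4}$, $1-\phi(u)$ and $\phi(u)^2u^{-4}1\{u\le N\}$. Each vanishes at infinity and satisfies $\int u^\kappa|d\psi|<\infty$, because $\kappa<4$. Integration by parts and dominated convergence give

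$$
t^{-\kappa}\mathrm E\{\psi(\theta/t);\theta>0\}\to A\kappa\int_0^\infty\psi(u)u^{\kappa-1}du.\qquad∎
$$

We use the following result of Bentkus and Götze (1996). For independent copies of a variable $Z$ with variance $\sigma^2>0$, the distribution function of $\sqrt n(\bar Z-\mathrm EZ)/\widehat\sigma$ differs from $\Phi$ by at most an absolute constant times $\mathrm E|Z-\mathrm EZ|^3/(\sigma^3\sqrt n)$. The statistic is set to zero when $\widehat\sigma=0$, so that event has probability at most twice this bound.

### A.2. Proof of Theorem 1

If $F_P(r_{\widehat t})\le a$, no error is possible. Otherwise $\mathrm EZ>a$ by Lemma 1, and reporting $r_{\widehat t}$ requires

$$
\bar Z-\mathrm EZ<-z_\alpha\max(\widehat\sigma/\sqrt n,\ a/z).
$$

If $\sigma^2\le\alpha na^2z_\alpha^2/z^2$, Chebyshev's inequality bounds the probability of this event by $\alpha$. If not, the Bentkus–Götze bound and (A.2) bound it by $\alpha+C/\sigma\le\alpha+C'/(a\sqrt n)$. ∎

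### A.3. Proof of Theorem 2

The conditions on $a$ give $t_n\to0$ and $t_n\ge cn^{-1/(4+\kappa)}\gg n^{-1/4}$.

On $\{\widetilde\beta_k>n^{-1/4}\}$, (A6) gives $\beta_k^0>0$ and $\widetilde\theta/\theta\to1$ uniformly. The remaining sites with $\theta>0$ have $\theta\le Cn^{-1/4}$, so their mass is $o(t_n^\kappa)$. Since $\phi$ is monotone and $\phi(\theta/t)^2\theta^{-4}\le t^{-4}$, Lemma 2 gives, for each fixed $u>0$,

$$
\widetilde W(ut_n)\sim\mathrm E(r_{ut_n}^2\theta^{-4})\sim u^{\kappa-4}na^2/z^2,\qquad M(r_{ut_n})\sim u^\kappa m_n.
$$

These quantities are monotone in $u$. Hence $\widehat t/t_n\to1$, $M(r_{\widehat t})\sim m_n$, and $\mathrm E(r_{\widehat t}^2\theta^{-4})\sim na^2/z^2$.

By (4) and (A6), uniformly in $\boldsymbol s$,

$$
\mathrm E(R\mid\mathbf S)=o(n^{-1/2}),\qquad\mathrm E(R^2\mid\mathbf S)=\{1+o(1)\}/I.
$$

Therefore $0\le\mathrm EZ\le o(n^{-1/2})(\mathrm Ew^2)^{1/2}=o(a)$, and

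$$
\mathrm EZ^2\sim\mathrm E\{r_{\widehat t}^2\,\theta^{-4}(1+K\beta_k^0)^4\}\sim na^2/z^2.
$$

The last step holds because, for any fixed $\varepsilon>0$, sites with $\theta>\varepsilon$ contribute $O(1)$, whereas $na^2\to\infty$.

Thus $\sigma\sim a\sqrt n/z\to\infty$. By (A.2), $\widehat\sigma/\sigma\to1$ in probability, and Lyapunov's theorem gives $z\bar Z/a\Rightarrow N(0,1)$. Step 4 accepts when $z\bar Z/a+z_\alpha\{1+o_P(1)\}\le z$, which has limiting probability $\Phi(z_{\alpha'})=1-\alpha'$. On rejection, $M(\widehat r)$ is a positive constant, while $m_n\to0$. ∎

### A.4. Proof of Theorem 3

By (A4), the objective in (10) is at least $c(\mathrm{tr}\,\mathbf G)^2$, and it is at most $C$ at $\mathbf G=\boldsymbol e_k\boldsymbol e_k^\top$. So minimizers exist and are uniformly bounded, $c\le\Lambda\le C$, and $\Lambda$ is Lipschitz in $\boldsymbol b$ uniformly in $\boldsymbol s$. Let $\mathbf G_*$ be the minimizer of least Frobenius norm. It is measurable, being the limit of the unique minimizers of ridge-penalized problems.

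**Proof of (ii).** If $u_k\ne0$, the matrix $\boldsymbol u\boldsymbol u^\top/u_k^2$ is feasible in (10). The first-order condition at $\mathbf G_*$ then gives

$$
\mathrm E\{\omega_*\,\rho\,(\mathbf X^\top\boldsymbol u)^2\mid\mathbf S\}\ge u_k^2,
$$

and this is trivial if $u_k=0$. Since $\mathrm E(\omega_*^2\mid\mathbf S)=1/\Lambda$ and $\omega_*\ge0$, the solution in (11) satisfies $\epsilon\le\lambda\Lambda^{1/2}\le1+\epsilon$.

Under any $P\in\mathcal P_\epsilon$, conditional expectations of nonnegative functions of $\mathbf X$ are at least $1-\epsilon$ times those under $P^0$. So (5) holds throughout $\mathcal P_\epsilon$ with a common $c_0>0$, and Theorem 1 gives validity.

By (11), the equicontinuity in (A6) holds and $I=I_*(1-\epsilon)^2/(1+\epsilon)^2$. Hence (A5) holds with $A=A_*\{(1+\epsilon)/(1-\epsilon)\}^{\kappa/2}$. As $m_n$ is proportional to $A^{4/(4-\kappa)}$, Theorem 2 completes the proof. ∎

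For (i), we hide null sites among positive ones. The next lemma does this so that, to leading order, overdispersion is their only trace. Perturbing the covariate law together with the regression is a device also used by Robins et al. (2009).

**Lemma 3.** *Fix $\boldsymbol s$ with $\boldsymbol b=\boldsymbol\beta^0(\boldsymbol s)$ and $b_k>0$. Let $q\in(0,1/2)$ and $v=qb_k^2$. If $b_k$ is small enough, there are a random vector $\boldsymbol b'\in\mathcal B$ and a random covariate density $1+h\in[1-\epsilon,1+\epsilon]$, relative to $P^0(\cdot\mid\boldsymbol s)$, such that $\Pr(b_k'\le0)\ge q$. The resulting mixture law of $(\mathbf X,Y)$ has a density $1+g$, relative to $P^0(\cdot\mid\boldsymbol s)$, that satisfies*

$$
\mathrm E(g^2\mid\boldsymbol s)=\{1+o(1)\}\,q^2\theta_*(\boldsymbol s)^4,\qquad\mathrm E(|g|^3\mid\boldsymbol s)\le Cv^3,
$$

*uniformly in $\boldsymbol s$ as $q+b_k\to0$.*

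*Proof.* Let $\boldsymbol u=\mathbf G_*\boldsymbol e_k$. The Schur complement $\mathbf G_*-\boldsymbol u\boldsymbol u^\top$ is positive semidefinite and has a zero $k$th row. Let $\boldsymbol d=\boldsymbol u+(\mathbf G_*-\boldsymbol u\boldsymbol u^\top)^{1/2}\boldsymbol\varepsilon$, where $\boldsymbol\varepsilon$ is a vector of independent random signs. Then $d_k=1$, $\mathrm E\boldsymbol d=\boldsymbol u$ and $\mathrm E\boldsymbol d\boldsymbol d^\top=\mathbf G_*$.

With $\eta=\boldsymbol x^\top\boldsymbol b$, put

$$
\psi(\boldsymbol x)=\frac{\mu''(\eta)}{2\mu'(\eta)}\,\boldsymbol x^\top\mathbf G_*\boldsymbol x,\qquad\bar\psi=\mathrm E\{\psi(\mathbf X)\mid\boldsymbol s\}.
$$

Independently take $J\sim\mathrm{Bernoulli}(q)$ and a random sign $\zeta$. Set $\boldsymbol b'=\boldsymbol b+\boldsymbol\Delta$, where

$$
\boldsymbol\Delta=-Jb_k\boldsymbol d+(1-J)\Big\{\frac{qb_k}{1-q}\boldsymbol u+(v^{3/4}\zeta-v\bar\psi)\boldsymbol e_0\Big\},\qquad h(\boldsymbol x)=-(1-J)v^{1/4}\zeta\{\psi(\boldsymbol x)-\bar\psi\}.
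$$

If $J=1$, then $b_k'=0$. The function $1+h$ integrates to one. Both $\boldsymbol\Delta$ and $h$ tend to zero uniformly, so the range constraints hold.

Average over $(J,\zeta,\boldsymbol\varepsilon)$ at fixed $\boldsymbol x$, using $x_0=1$. This gives $\mathrm Eh=0$ and

$$
\mathrm E\{(1+h)\boldsymbol x^\top\boldsymbol\Delta\}=-(1-q)v\psi(\boldsymbol x),\quad\mathrm E\{(1+h)(\boldsymbol x^\top\boldsymbol\Delta)^2\}=v\,\boldsymbol x^\top\mathbf G_*\boldsymbol x+o(v),\quad\mathrm E|\boldsymbol\Delta|^3=o(v).\tag{A.3}
$$

Let $H=\mu'(\eta)\{y-\mu(\eta)\}/V\{\mu(\eta)\}$. By (A.1),

$$
\frac{f_Y\{y\mid\mu(\eta+e)\}}{f_Y\{y\mid\mu(\eta)\}}=1+eH+\frac{e^2}2\Big\{\frac{\mu''}{\mu'}H+(1+v_2)\rho D\Big\}+O(|e|^3).\tag{A.4}
$$

For small $e$, the remainder bound holds in $L_3$ uniformly in $\eta$, because the natural parameters stay in a compact subset of the interior of their domain.

Multiply (A.4) by $1+h$, set $e=\boldsymbol x^\top\boldsymbol\Delta$, and apply (A.3). The terms in $H$ cancel up to $o(v)$, leaving

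$$
g=\tfrac12v(1+v_2)\,\rho\,(\boldsymbol x^\top\mathbf G_*\boldsymbol x)\,D+o(v)\quad\text{in }L_3.
$$

Since $\mathrm ED^2=2/(1+v_2)$, the leading term has second moment $v^2I_*=q^2\theta_*^4$. ∎

**Proof of (i).** Write $\theta=\theta_*$ and $t=t_n$, with the soft edge and $A=A_*$. Choose $N$ so large that $\vartheta_N+\delta c_2/c_1>1$. Define

$$
q_0=\frac a{A_*c_1t^\kappa},\qquad q(\boldsymbol s)=q_0\min\{1,(t/\theta)^4\}\,1\{0<\theta\le Nt\}.
$$

The conditions on $a$ give $t\to0$ and $q_0\to0$. Let $r^*=\phi(\theta/t)1\{\theta>0\}$. By Lemma 2,

$$
\mathrm E(r^*q)\sim\vartheta_Na,\qquad n\,\mathrm E(q^2\theta^4)\to\vartheta_Nz^2,\qquad M(r^*)\sim m_n^*.\tag{A.5}
$$

*Step 1: a region that misses little covers too much of $q$.* For any $r$, we have $(r-r^*)(q-q_0)\ge0$ on $\{\theta>0\}$. Indeed, $q=q_0$ where $\theta\le t$, and both factors are nonpositive where $\theta>t$. Integrating gives

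$$
\mathrm E(rq)\ge\mathrm E(r^*q)+q_0\{M(r^*)-M(r)\}.
$$

Since $q_0m_n^*=ac_2/c_1$, there is $\delta'>0$ such that, for large $n$, $M(r)\le(1-\delta)m_n^*$ implies $\mathrm E(rq)\ge(1+\delta')a$.

*Step 2: the mixture is hard to detect.* Apply Lemma 3 wherever $q(\boldsymbol s)>0$, and leave the other sites unchanged. Let $\bar P$ be the resulting law of one observation, with $d\bar P/dP^0=1+g_n$. By (A.5), $n\mathrm Eg_n^2\to\vartheta_Nz^2$. Moreover, $n\mathrm E|g_n|^3\le C\sup_{\boldsymbol s}v\to0$.

So under $P^0$, $\sum_i\log(1+g_n)$ converges in law to $N(-\vartheta_Nz^2/2,\ \vartheta_Nz^2)$. An additional $o(n)$ observations do not change this limit. By the Neyman–Pearson lemma, any events $E_n$ with $\limsup\bar P(E_n)\le\alpha$ satisfy

$$
\limsup P^0(E_n)\le\Phi(\vartheta_N^{1/2}z-z_\alpha)<1-\alpha'.
$$

*Step 3: the mixture arises from laws in $\mathcal P_\epsilon$.* Partition $\Omega$ into finitely many cells of mass at most $n^{-3}$. Give each cell its own independent signs $(\zeta,\boldsymbol\varepsilon)$ and an independent uniform variable. Set $J=1$ at $\boldsymbol s$ when the uniform variable of its cell is at most $q(\boldsymbol s)$. Each realization defines a measurable coefficient surface and a law $P\in\mathcal P_\epsilon$.

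Two observations share a cell with probability $O(1/n)$. So the marginal law of the data is within $O(1/n)$, in total variation, of that of a sample from $\bar P$.

Given the data and $\widehat r$, the variables of the unoccupied cells retain their prior law, and the occupied cells have mass $O(n^{-2})$. Chebyshev's inequality gives

$$
F_P(\widehat r)\ge\int\widehat r\,q\,f\,d\boldsymbol s-O_P(n^{-3/2}).
$$

Let $E_n=\{M(\widehat r)\le(1-\delta)m_n^*\}$. By Step 1, $E_n$ implies $F_P(\widehat r)>a$ outside an event of vanishing probability. Validity over $\mathcal P_\epsilon$ gives $\limsup\bar P(E_n)\le\alpha$, and Step 2 completes the proof. ∎

**Proof of Corollary 1.** A valid rule remains valid when $a$ is increased. If $a_n+m_n'=o(n^{-\kappa/(4+\kappa)})$, apply Theorem 3(i) at tolerance $\max(a_n,n^{-1/2}\log n)$. Then $m_n^*\gg n^{-\kappa/(4+\kappa)}\gg m_n'$, a contradiction.

If $a_n=O(n^{-1/2})$ and $m_n'\to0$, use tolerance $b_nn^{-1/2}$, where $b_n\le\log n$ tends to infinity so slowly that $m_n^*\gg m_n'$. This gives the same contradiction. ∎

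### A.5. Proof of Theorem 4

**Proof of (i).** Take a threshold $t$ that passes Step 1, and let $\bar{\boldsymbol\xi}_T=\mathrm E(\boldsymbol\xi\mid\mathbf S\in T)$. By the mean value theorem,

$$
\mathrm E(\boldsymbol\xi\mid\mathbf S=\boldsymbol s)=\mathbf H(\boldsymbol s)\{\boldsymbol\beta(\boldsymbol s)-\widetilde{\boldsymbol\beta}(\boldsymbol s)\},
$$

where $\mathbf H$ is symmetric with eigenvalues in $[c_3,C_3]$. On $T\in\mathcal T_j$, the difference $\boldsymbol\beta-\widetilde{\boldsymbol\beta}$ oscillates by at most $3\epsilon_0u_j$. If $T$ contains a point with $\beta_k\le0$ and $\widetilde\beta_k>u_j$, it follows that

$$
|\bar{\boldsymbol\xi}_T|\ge c_3u_j-3C_3\epsilon_0u_j=c_3u_j/2.
$$

Since $4/(c_3u_j)^2\le w_TP(T)\le C/u_j^2$, we obtain

$$
\mathrm EU=\sum_j\sum_{T\in\mathcal T_j}w_TP(T)^2|\bar{\boldsymbol\xi}_T|^2\ge F_P(1\{\widetilde\beta_k>t\}).
$$

As $\epsilon_0\le1/6$, we have $2u_j/3<\widetilde\beta_k\le7u_j/3$ on $T\in\mathcal T_j$. So each point lies in at most two of the selected triangles. Also $\mathrm E(|\boldsymbol\xi|^2\mid\mathbf S)\le C$. Hoeffding's variance formula gives

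$$
\mathrm{var}(U)\le\frac Cn\sum_{j,T}w_T^2P(T)^3|\bar{\boldsymbol\xi}_T|^2+\frac C{n^2}\sum_{j,T}w_T^2P(T)^2\le C_4\Big\{\frac{\mathrm EU}{nt^2}+\frac{\Sigma(t)}{n^2}\Big\}.\tag{A.6}
$$

If the false mass exceeds $a$, then $\mathrm EU>a$, and Step 1 gives $P(U\le a/2)\le4\,\mathrm{var}(U)/(\mathrm EU)^2\le\alpha$.

For power, let $\delta_n=\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^0\|_\infty$. The range of $a$ gives $a\tau_n\gg n^{-(3\gamma+2)/(4\gamma+4)}\ge n^{-5/8}$ and $a=O(\tau_n)$. So $\delta_n^2=o(a\tau_n)$ and $\delta_n=o(\tau_n)$.

For large $n$ and all $t\ge\tau_n$, the oscillation check therefore passes, and the triangles of $\mathcal T_j$ lie in $\{0<\beta_k^0\le3u_j\}$. That set has mass at most $Cu_j$. Hence

$$
|\mathcal T_j|\le Cu_j^{1-2/\gamma},\qquad(na)^{-2}\Sigma(t)\le C(\tau_n/t)^{3+2/\gamma}.
$$

Also $(nat^2)^{-1}\le\tau_n^{1/\gamma-1/2}\to0$. So Step 1 selects some $t\le C\tau_n$.

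At this threshold, $\mathrm EU\le C\delta_n^2\sum_ju_j^{-1}=o(a)$. By (A.6) and Step 1, $P^0(U>a/2)\le\alpha'+o(1)$. On acceptance, $M(\widehat r)\le P^0(0<\beta_k^0\le t+\delta_n)\le C\tau_n$. ∎

**Proof of (ii).** We use the second moment method for random bumps (Ingster and Suslina 2003). Let $t=c_*\tau_n$, with $c_*$ small and chosen last. No other constant depends on $c_*$.

*Construction.* Refine $\triangle$ uniformly to a mesh size of order $h=(K_2t)^{1/\gamma}$, where $K_2$ is a large constant. Keep the triangles that meet $\{t<\beta_k^0\le2t\}$. Since $h=o(t)$, they lie in $\{0<\beta_k^0\le3t\}$. By (A7), their total mass has order $t$ and their number has order $t/h^2$.

Call the image of $T$ under contraction by $1/4$ about its centroid the *core* of $T$. The cores have total mass at least $3c_5t$ for some $c_5>0$. Choose $\chi_T$ with values in $[0,1]$ and Lipschitz constant $C/h$, equal to one on the core and to zero outside the contraction by $1/2$.

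For $\zeta_T\in\{-1,0,1\}$, let

$$
\boldsymbol\beta^\zeta=\boldsymbol\beta^0+3t\sum_T\zeta_T\chi_T\,\boldsymbol e_k.
$$

The perturbation has Hölder constant at most $C/K_2$, so $\boldsymbol\beta^\zeta$ obeys the Hölder bound when $K_2$ is large. If $\zeta_T=-1$, then $\beta_k^\zeta\le0$ on the core of $T$.

On $T$, put $\nu=\mu(\boldsymbol x^\top\boldsymbol\beta^0)$ and $\nu_\pm=\mu(\boldsymbol x^\top\boldsymbol\beta^0\pm3t\chi_Tx_k)$. With $0/0=0$, define

$$
\pi=\frac{2\nu-\nu_+-\nu_-}{\nu_+-\nu_-},\qquad\lambda=(1+\pi)(\nu_+-\nu)=(1-\pi)(\nu-\nu_-).
$$

Outside the contraction by $1/2$, where $\lambda=0$, redefine $\pi$ as the constant that makes $\int_T\pi\,dP^0=0$. Both $\pi$ and $\lambda$ are $O(t)$.

The function $e(y)=\{1(y>\nu)-\Pr_\nu(Y>\nu)\}/\mathrm E_\nu(Y-\nu)_+$ is uniformly bounded, with $\mathrm E_\nu e(Y)=0$ and $\mathrm E_\nu\{Ye(Y)\}=1$. Let

$$
g_T=1_T\{\pi+\lambda e(y)\},\qquad dP^\zeta/dP^0=1+\sum_T\zeta_Tg_T.
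$$

Where $\zeta_T=\pm1$, the conditional mean of $Y$ is $\nu\pm\lambda/(1\pm\pi)=\nu_\pm$. So $P^\zeta$ satisfies (1) with coefficients $\boldsymbol\beta^\zeta$. Since $|g_T|\le Ct$, the slack in (A7) gives $P^\zeta\in\mathcal Q_\gamma$. A binary response remains binary.

*The mixture is close to $P^0$.* Let the $\zeta_T$ be independent, taking each of the values $\pm1$ with probability $q=12a/(c_5t)\to0$. Put $\iota_T=n\mathrm E^0g_T^2\le Cnh^2t^2$. This tends to zero because $t\ll n^{-\gamma/(2\gamma+2)}$.

Let $\bar P$ be the mixture law of the sample, and let $\zeta'$ be an independent copy of $\zeta$. Then

$$
1+\chi^2(\bar P,P^0)=\mathrm E\Big(1+\sum_T\zeta_T\zeta_T'\frac{\iota_T}n\Big)^n\le\prod_T\{1+4q^2(\cosh\iota_T-1)\}\le\exp(Ca^2n^2h^2t^3).
$$

The exponent is at most $Cc_*^{3+2/\gamma}$. Choose $c_*$ so that the total variation distance is at most $(1-\alpha-\alpha')/2$.

*The null cores cannot be avoided.* Let $L_T^\pm=\prod_i(1\pm g_T)$, the product being over the observations. Call $T$ *good* if both $L_T^+$ and $L_T^-$ lie in $[1/2,3/2]$. Since $\mathrm E^0(L_T^\pm-1)^2\le e^{\iota_T}-1\to0$, the other triangles have total mass $o_P(t)$ under $P^0$. Let $E_n$ be the event that their mass is at most $c_5t$ and that $M(\widehat r)\le c_5t$.

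The likelihood factorizes over triangles, so the $\zeta_T$ are independent given the data. For good $T$, the posterior probability of $\zeta_T=-1$ is at least $q/3$. Let $r_T\le Ch^2$ be the $P^0$-integral of $\widehat r$ over the core of $T$, and put $\Xi=\sum_Tr_T1\{\zeta_T=-1\}$.

On $E_n$, the sum of $r_T$ over good triangles is at least $c_5t$. So the posterior mean of $\Xi$ is at least $qc_5t/3=4a$. Its posterior variance is at most $Ch^2$ times its mean, and $h^2\ll n^{-1/(\gamma+1)}\ll a$. Hence $\Xi>2a$ with posterior probability tending to one, uniformly on $E_n$.

In that case $F_{P^\zeta}(\widehat r)\ge\Xi/2>a$. Validity gives $\bar P(E_n)\le\alpha+o(1)$, and therefore

$$
\limsup P^0\{M(\widehat r)\le c_5c_*\tau_n\}\le\alpha+(1-\alpha-\alpha')/2<1-\alpha'.\qquad∎
$$

**Proof of (iii).** We may assume that $a\ge1/n$. Repeat the proof of (ii) with a small fixed $t$ and $h=n^{-2}$, which is allowed because $\mathcal Q_0$ has no Hölder constraint. Then $q\to0$, $\max_T\iota_T\to0$, $h^2=o(a)$, and the chi-square distance tends to zero. Hence $\limsup P^0\{M(\widehat r)\le c_5t\}\le\alpha$. ∎
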